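# Rate-Equivocation Region of the Degraded Broadcast Channel with an Eavesdropper of Unknown Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends independent messages to $K$ degraded receivers without knowing how strong the eavesdropper is. We ask whether a code can gain by behaving like one superposition code toward a weak eavesdropper and like another toward a strong one. We show that it cannot, if the channel is a product of subchannels in each of which every possible eavesdropper is comparable with every receiver in the degradedness order. For such discrete channels we determine the region formed by the rates and the equivocations of all subsets of the messages at all eavesdroppers. It is achieved by superposition coding with triangular hashing. The converse uses auxiliary variables that do not depend on the eavesdropper. For parallel Gaussian channels with ordered receivers, one Gaussian power split matches any given sequence of codes at all eavesdropper gains at once. Finally, we find the expected secrecy capacity of the slowly fading Gaussian wire-tap channel when a single random gain governs the main channel. This gain and the eavesdropper's gains may have any joint law, and the transmitter knows only that law. The capacity is an explicit integral and is achieved by layering. The converse holds even if the receiver decides from its received signal which bits to deliver.

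## I. Introduction

Wyner [2] and Csiszár and Körner [3] measured secrecy by the equivocation at an eavesdropper. For one legitimate receiver they found the whole trade-off between rate and equivocation.

Bagherikaram, Motahari and Khandani [1] studied the broadcast channel with an eavesdropper (BCE). They defined an equivocation rate for each of two messages and one for the pair. For degraded discrete and Gaussian channels, they found the rates at which all three are maximal. Ekrem and Ulukus [4], [5] obtained these regions independently, for any number of receivers, and also solved the Gaussian multi-antenna case. Further classes are treated in [6].

Other secrecy requirements have been handled one at a time. Individual secrecy is studied in [7], [8]. For the degraded channel with public and confidential messages, the bounds of [9] match only in part. When each message must be hidden from the receivers that are at least $d$ levels weaker, the region was found for $d=1$ in [10] and for $d=2$ in [11]. A related problem on parallel channels is solved in [12].

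For slow fading, [1] adapted the layered broadcast strategy of Shamai and Steiner [13] to an eavesdropper whose gain is fixed and known. Liang, Lai, Poor and Shamai [14] let both gains fade. For that case they gave an achievable rate and conditions on its power allocation, and we know of no converse. Without secrecy, the expected rate is related to a broadcast capacity region in [15], [16].

Our question comes from the converse proofs of [1]. There the single-letter bound is conditioned on the eavesdropper's other outputs, and the Gaussian power split is defined through an entropy conditioned on the eavesdropper's signal. So each eavesdropper leads to its own superposition code. When the eavesdropper is unknown, this leaves room for a code that beats every single superposition code on average.

We show that there is no such code, under the comparability condition of Definition 1. This gives the full rate-equivocation region (Theorems 2 and 3). It includes the degraded discrete model of [9] and the model of [11] for every $d$. It also gives the expected secrecy capacity under slow fading (Theorem 4). For a scalar channel with power $P$, main gain $S$ and eavesdropper gain $T$, that capacity is

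$$
\frac12\int_0^P\ \sup_{s\ge0}\ \mathbb E\left[\mathbf 1\{T<s\le S\}\left(\frac{s}{1+sx}-\frac{T}{1+Tx}\right)\right]dx .
$$

For a fixed eavesdropper and prescribed sets of decoded bits, the optimality of layering already follows from [5]. Theorem 4 removes both restrictions.

We use several known ideas. Independent codebooks on parallel subchannels appear in [12], [17], and the hashing step is a form of privacy amplification [18]. Conditioning on all outputs but one is familiar from EXIT analysis [19]. The Gaussian step uses the single-crossing property of the minimum mean-square error (MMSE) [20], which was applied to secrecy in [5], [21]. Optimizing each power level separately follows Tse [22].

Section II gives the model and Section III the inner bound. Sections IV and V treat discrete and Gaussian channels. Section VI treats slow fading, and Section VII concludes. The proofs of the theorems are in the appendices.

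## II. Preliminaries

Logarithms are natural, $[x]^+=\max\{x,0\}$, and $[K]=\{1,\dots,K\}$. Bold letters denote whole blocks. For two outputs with the same input, $C\preceq B$ means that $C$ is a stochastically degraded version of $B$.

A BCE consists of $L$ independent memoryless subchannels. Subchannel $l$ has input $X_l$, output $Y_{kl}$ at receiver $k\in[K]$, and output $Z_{el}$ at eavesdropper $e\in\mathcal E$. The set $\mathcal E$ lists the possible eavesdroppers, which do not cooperate. It always contains an eavesdropper $0$ who observes nothing.

**Definition 1.** The BCE is *degraded* if, for every $l$,

1. $Y_{1l}\preceq Y_{2l}\preceq\dots\preceq Y_{Kl}$, and
2. for all $e$ and $k$, either $Z_{el}\preceq Y_{kl}$ or $Y_{kl}\preceq Z_{el}$.

Receiver 1 is the weakest, which reverses the numbering of [1]. An eavesdropper may be stronger than all receivers in one subchannel and weaker in another. Different eavesdroppers need not be comparable.

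The messages $W_1,\dots,W_K$ are independent uniform bit strings. A stochastic encoder maps them to $\mathbf X$, which consists of $n$ inputs to each subchannel. Receiver $k$ decodes $W_k$. For $A\subseteq[K]$, write $W_A=(W_k)_{k\in A}$.

**Definition 2.** A nonnegative tuple $(R_k,R_{e,A})$ is *achievable* if there is one sequence of codes with vanishing error probability such that $H(W_k)/n\to R_k$ for all $k$, and

$$
\liminf_{n\to\infty}\frac1nH(W_A\mid\mathbf Z_e)\ge R_{e,A}\qquad\text{for all }e\in\mathcal E,\ A\subseteq[K].
$$

The achievable tuples form the *rate-equivocation region*.

For finite $\mathcal E$ the region is closed, by a diagonal argument. As in [1, Lemma 1], it depends only on the marginal channels. We may therefore couple any ordered list of outputs as a Markov chain.

**Definition 3.** A *layering* is a family of Markov chains $V_{1l}\to\dots\to V_{Kl}\to X_l$, one for each subchannel. With $V_{0l}$ constant, put $\Delta_0(e)=0$ and

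$$
\Delta_k(e)=\sum_{l=1}^L\sum_{j=1}^k\Big[I(V_{jl};Y_{jl}\mid V_{j-1,l})-I(V_{jl};Z_{el}\mid V_{j-1,l})\Big]^+ . \tag{1}
$$

The difference in (1) is nonnegative when $Z_{el}\preceq Y_{jl}$ and nonpositive when $Y_{jl}\preceq Z_{el}$.

## III. Achievable Rates and Equivocations

Each subchannel carries its own superposition code. The messages are not assigned to particular layers. Instead, $W_k$ is a linear hash of the first $k$ layers of all subchannels. Nothing in this construction refers to an eavesdropper.

**Theorem 1.** *Consider a degraded BCE with finite alphabets and finite $\mathcal E$, and a finite-valued layering. Every nonnegative tuple satisfying*

$$
\sum_{j\le k}R_j\le\Delta_k(0)\qquad(k\in[K]), \tag{2}
$$

$$
R_{e,A}\le\min_{0\le k\le K}\Big\{\Delta_k(e)+\sum_{j\in A,\ j>k}R_j\Big\}\qquad(e\in\mathcal E,\ A\subseteq[K]) \tag{3}
$$

*is achievable. The same holds for Gaussian subchannels, finite $\mathcal E$, and a jointly Gaussian layering whose power is below the power constraint.*

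The proof is in Appendix A.

**Remark 1.** The quantity $\Delta_k(e)$ is the uncertainty of eavesdropper $e$ about the first $k$ layers. The right side of (3) is the cheapest way to reveal $W_A$ to that eavesdropper by disclosing some initial layers and then the remaining messages of $A$.

## IV. The Rate-Equivocation Region of the Degraded BCE

**Theorem 2.** *For a degraded BCE with finite alphabets and finite $\mathcal E$, the rate-equivocation region is the set of nonnegative tuples satisfying (2) and (3) for some layering. It suffices to take $|\mathcal V_{kl}|\le(|\mathcal X_l|+K(K+|\mathcal E|))^k$.*

The converse rests on the next lemma, which needs no independence or uniformity of the messages.

**Lemma 1.** *Consider a degraded BCE that has finite alphabets, or is Gaussian with finite input power. Let $U_1,\dots,U_K$ be finite-valued, with $U_{k-1}$ a function of $U_k$. Suppose that $U_K$ is independent of the outputs given $\mathbf X$, and that $H(U_k\mid\mathbf Y_k)\le n\epsilon$ for all $k$. Let $Q$ be an independent uniform index in $[n]$, and put*

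$$
X_l=X_{l,Q},\qquad V_{kl}=\big(U_k,\ \mathbf Y_k^{\setminus(l,Q)},\ Q\big), \tag{4}
$$

*where $\mathbf Y_k^{\setminus(l,i)}$ is $\mathbf Y_k$ with coordinate $(l,i)$ removed. Then (4) is a layering, and*

$$
H(U_k\mid\mathbf Z_e)\le n\Delta_k(e)+nK\epsilon\qquad\text{for all }k\text{ and }e .
$$

Appendix B proves the lemma and the theorem.

**Remark 2.** For $K=2$, the three equivocation rates defined in [1] are limited exactly by

$$
R_{e,\{1\}}\le\min\{R_1,\Delta_1(e)\},\qquad R_{e,\{2\}}\le\min\{R_2,\Delta_2(e)\},
$$

$$
R_{e,\{1,2\}}\le\min\{R_1+R_2,\ \Delta_1(e)+R_2,\ \Delta_2(e)\}.
$$

**Remark 3.** Secrecy of $W_A$ from $e$, in the sense of [1], means $R_{e,A}=\sum_{j\in A}R_j$. Condition (3) then reads

$$
\sum_{j\in A,\ j\le k}R_j\le\Delta_k(e)\qquad(k\in[K]). \tag{5}
$$

Thus (2) and (5) give the capacity region for any list of secrecy requirements $(e,A)$. Listing each receiver twice gives the degraded model of [9] with public and confidential messages. Taking $L=1$ and hiding $W_{i+d},\dots,W_K$ from receiver $i$ gives

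$$
\sum_{j=i+d}^kR_j\le\sum_{j=i+1}^kI(V_j;Y_j\mid V_{j-1})-I(V_k;Y_i\mid V_i)\qquad(k\ge i+d).
$$

Together with (2), this solves the model of [11] for every range $d$.

## V. The Rate-Equivocation Region of the Gaussian BCE

Now let

$$
Y_{kl}=\sqrt{s_{kl}}\,X_l+N_{kl},\qquad Z_{tl}=\sqrt{t_l}\,X_l+N'_l,
$$

with standard Gaussian noises and $0\le s_{1l}\le\dots\le s_{Kl}$. The power constraint is $\mathbb E\|\mathbf X\|^2\le nP$. We admit every eavesdropper $t\in\mathcal E=[0,\infty)^L$. This BCE is degraded in the sense of Definition 1.

A *power split* is an array with

$$
P_l=p_{0l}\ge p_{1l}\ge\dots\ge p_{Kl}=0,\qquad\sum_lP_l\le P. \tag{6}
$$

Let $u_x(s)=s/(1+sx)$. Independent Gaussian layers of powers $p_{j-1,l}-p_{jl}$ give

$$
\Delta_k(t)=\frac12\sum_{l=1}^L\sum_{j=1}^k\int_{p_{jl}}^{p_{j-1,l}}\big[u_x(s_{jl})-u_x(t_l)\big]^+dx. \tag{7}
$$

**Theorem 3.** *A nonnegative tuple is achievable on this Gaussian BCE if and only if there is a power split for which (2) and (3) hold, with $\Delta_k$ given by (7), simultaneously for all $t\in[0,\infty)^L$.*

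The proof is in Appendix C.

**Remark 4.** The proof reads $p_{kl}$ from an MMSE at the gain $s_{kl}$ of receiver $k$. In [1] the split is read from an entropy difference between a receiver and the eavesdropper. This change is what lets one split serve all eavesdroppers.

## VI. The Expected Secrecy Capacity of the Slowly Fading Wire-Tap Channel

### A. Channel Model

There is now one legitimate receiver, and

$$
Y_l=\sqrt{a_lS}\,X_l+N_l,\qquad Z_l=\sqrt{T_l}\,X_l+N'_l\qquad(l\in[L]). \tag{8}
$$

The $a_l\ge0$ are constants, and $\mathbb E\|\mathbf X\|^2\le nP$. The nonnegative gains $S$ and $T=(T_1,\dots,T_L)$ have an arbitrary joint law. They are independent of the message, the input and the noise, and stay fixed during the block. The transmitter knows only their law. The receiver and the eavesdropper may know their values. The model of [1, Sec. VI] has $L=1$, $a_1=1$ and constant $T$.

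The transmitter encodes $m\le Bn$ independent uniform bits $W=(W_1,\dots,W_m)$, for some constant $B$. The decoder outputs $\hat W\in\{0,1,?\}^m$. It may choose the erased positions after seeing $\mathbf Y$. The code also specifies, measurably in $t$, a set $\mathcal S(t)\subseteq[m]$ of bits that are secret when $T=t$. We require

$$
\mathbb E\,\#\{i:\hat W_i=1-W_i\}=o(n),\qquad I(W_{\mathcal S(T)};\mathbf Z\mid T)=o(n). \tag{9}
$$

**Definition 4.** The *expected secrecy capacity* $C_{\rm exp}$ is the supremum, over sequences of codes satisfying (9), of

$$
\liminf_{n\to\infty}\frac{\log2}{n}\ \mathbb E\,\#\{i\in\mathcal S(T):\hat W_i=W_i\}.
$$

As in [14], a bit counts when it is both delivered and secret.

### B. Optimality of the Multilevel Coding Approach

Define

$$
\Psi_l(\sigma,x)=\mathbb E\Big[\mathbf 1\{S\ge\sigma\}\,\big[u_x(a_l\sigma)-u_x(T_l)\big]^+\Big]. \tag{10}
$$

A thin layer of power $dx$, which sees interference $x$ and is decoded when $S\ge\sigma$, earns $\frac12\Psi_l(\sigma,x)\,dx$.

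**Theorem 4.** *For the channel (8) and every joint law of $(S,T)$,*

$$
C_{\rm exp}=\sup_{P_l\ge0,\ \sum_lP_l\le P}\ \frac12\sum_{l=1}^L\int_0^{P_l}\sup_{\sigma\ge0}\Psi_l(\sigma,x)\,dx. \tag{11}
$$

*This value, which may be infinite, is approached by Gaussian layered codes whose decoded positions depend only on $S$.*

The proof is in Appendix D.

**Remark 5.** Theorem 3 alone does not give this converse, because the delivered positions may depend on the noise. On other channels this freedom helps. Take a binary erasure channel with no eavesdropper, whose erasure probability is $0$ or $1/2$ with equal chance. Uncoded transmission delivers $3/4$ bit per use. By Theorem 2, codes with prescribed decoded sets deliver at most $1/2$ bit. Lemma 2 in Appendix E rules out such a gain under Gaussian noise.

### C. Special Cases

**Corollary 1.** *Let $L=1$, $a_1=1$ and $T=t$ be constant. Then $C_{\rm exp}$ equals the expected capacity of the channel with no eavesdropper, gain $[S-t]^+$ and power $P'=P/(1+tP)$.*

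*Proof.* Put $y=x/(1+tx)$. For $\sigma\ge t$, direct calculation gives $(u_x(\sigma)-u_x(t))\,dx=u_y(\sigma-t)\,dy$. Substitute this in (11). ∎

For Rayleigh fading, $\Pr(S\ge s)=\exp(-s)$. The function $\exp(-g)\,u_y(g)$ is largest when $y=(1-g)/g^2$. Hence

$$
C_{\rm exp}=\frac{\exp(-t)}2\int_{g_0}^1\Big(\frac2g-1\Big)\exp(-g)\,dg,\qquad g_0=\frac2{1+\sqrt{1+4P'}}.
$$

This is $\exp(-t)$ times the Shamai–Steiner rate at power $P'$. The optimal total power of the layers with thresholds above $s$ is

$$
\frac{1-(s-t)}{s(s-t)-t},\qquad t+g_0\le s\le t+1.
$$

The allocation printed in [1, Sec. VI] has $+t$ in place of the last $-t$ in the denominator. This appears to be a sign slip, since the Euler equation stated there also gives $-t$.

**Corollary 2.** *Let $Y=\sqrt S\,HX+N$ and $Z=\sqrt T\,GX+N'$, with scalar gains $S,T$ and fixed matrices $H,G$, where $G$ has full column rank. Let $a_1,\dots,a_L$ be the eigenvalues of $(G^{\mathsf T}G)^{-1}H^{\mathsf T}H$, and put $T_l=T$. Then*

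$$
\lim_{P\to\infty}C_{\rm exp}=\frac12\sum_l\int_0^\infty\sup_{\sigma\ge0}\Psi_l(\sigma,x)\,dx.
$$

*Proof.* An invertible change of input turns $G^{\mathsf T}G$ into the identity and $H^{\mathsf T}H$ into $\operatorname{diag}(a_l)$. After passing to sufficient statistics, the channel is (8). The power changes by a factor bounded above and below, which does not affect the limit. ∎

## VII. Conclusion

On a degraded BCE, every sequence of codes is matched by one superposition scheme with hashing, at all eavesdroppers and for all subsets of the messages. We used this to find the rate-equivocation regions of the discrete and Gaussian channels, and the expected secrecy capacity under slow fading.

Secrecy was measured by normalized equivocation throughout. The results do not cover unordered legitimate receivers, eavesdroppers who are given some of the messages, or general multi-antenna channels at finite power.

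## Appendix A: Proof of Theorem 1

Fix $\eta>0$. Constants in $O(\eta)$ depend only on $K$ and $L$. We ignore rounding to whole bits. The phrase "with high probability" refers jointly to the random code, the indices and the noise.

**1) Codebook generation.** In subchannel $l$, layer $j$ has a uniform bit-string index $M_{jl}$ of rate

$$
r_{jl}=\big[I(V_{jl};Y_{jl}\mid V_{j-1,l})-\eta\big]^+ .
$$

Generate a tree code. Each word of layer $j-1$ has $\exp(nr_{jl})$ children, drawn independently through the memoryless kernel $P_{V_{jl}|V_{j-1,l}}$. The subchannels have independent trees. Let $M^k$ collect the indices of the first $k$ layers of all subchannels, and let $M=M^K$.

**2) Encoding.** Replace each $R_k$ by $[R_k-(KL+1)\eta]^+$. By (2), we then have

$$
\sum_{j\le k}R_j<\sum_{j\le k}\sum_lr_{jl}\qquad\text{whenever }R_k>0.
$$

Draw independent uniform binary matrices $G_k$ with $nR_k/\log2$ rows, and set $W_k=G_kM^k$ over $\mathbb F_2$.

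Each row of $G_k$ is a uniform linear form in $M^k$. By the strict inequality, it lies in the span of all earlier rows with exponentially small probability. So $M\mapsto(W_1,\dots,W_K)$ is onto with high probability.

The encoder chooses $M$ uniformly among the preimages of the messages. It passes each selected last-layer word through $P_{X_l|V_{Kl}}$. When the map is onto, this gives the same joint law as choosing $M$ uniformly and hashing it. We analyze the latter experiment.

**3) Decoding.** Receiver $k$ can simulate every weaker receiver. By the usual analysis of superposition coding, it decodes $M^k$ layer by layer with high probability. It then computes $W_k$.

**4) Equivocation of the layers.** Fix $e$. We claim that, with high probability, the posterior under the chosen codebook satisfies

$$
P(M^k\mid\mathbf Z_e)\le\exp\{-n(\Delta_k(e)-O(\eta))\}\qquad(0\le k\le K). \tag{12}
$$

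The posterior factors over the subchannels, so consider one subchannel and drop $l$ and $e$. By Definition 1, there is a $c\in\{0,\dots,K\}$ with $Y_j\preceq Z$ for $j\le c$ and $Z\preceq Y_j$ for $j>c$. If $k\le c$, the subchannel contributes zero to $\Delta_k$ and there is nothing to prove. Let $k>c$.

Let $q_j$ be the likelihood of $\mathbf Z$ given the transmitted layer-$j$ word, computed with the memoryless kernel $P_{Z|V_j}$. Let $f_j$ be the true likelihood of $\mathbf Z$ given $M^j$ and the codebook. In the Gaussian case these are densities. For $j>i$, the law of large numbers gives

$$
\frac1n\log\frac{q_j}{q_i}\to I(V_j;Z\mid V_i)\quad\text{in probability}.
$$

The number $f_k$ is an average over all continuations of $M^k$. Group them by the last layer $j$ through which they follow the transmitted path. Given that path and $\mathbf Z$, the mean of $f_k$ over the other codewords is at most

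$$
\sum_{j=k}^K\exp\{-n(r_{k+1}+\dots+r_j)\}\,q_j .
$$

Since $k>c$, we have $r_{k+1}+\dots+r_j\ge I(V_j;Z\mid V_k)-K\eta$. Markov's inequality therefore gives $f_k\le\exp\{nO(\eta)\}\,q_k$ with high probability.

Also $\mathbb E[q_c/f_c]\le1$, so $f_c\ge\exp(-n\eta)\,q_c$ with high probability. By Bayes' rule,

$$
P(M^k\mid\mathbf Z)\le P(M^k\mid M^c,\mathbf Z)=\exp\{-n(r_{c+1}+\dots+r_k)\}\,\frac{f_k}{f_c}.
$$

Thus $-\frac1n\log P(M^k\mid\mathbf Z)$ is, with high probability, at least

$$
\sum_{j=c+1}^kI(V_j;Y_j\mid V_{j-1})-I(V_k;Z\mid V_c)-O(\eta).
$$

Up to $O(\eta)$, this is the contribution of the subchannel to $\Delta_k$. This proves (12).

**5) Equivocation of the messages.** Condition on the codebook, $M$ and $\mathbf Z_e$. Suppose $m'$ agrees with $M$ through layer $k$ and no further. Then $m'^j\ne M^j$ for every $j>k$. So $m'$ has the same hash $W_A$ with probability $\exp\{-n\sum_{j\in A,j>k}R_j\}$.

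The total posterior mass of these $m'$ is at most $P(M^k\mid\mathbf Z_e)$. Averaging over the matrices gives

$$
\mathbb E_G\,P(W_A\mid\mathbf Z_e)\le\sum_{k=0}^KP(M^k\mid\mathbf Z_e)\exp\Big\{-n\sum_{j\in A,\ j>k}R_j\Big\}.
$$

By (12) and Markov's inequality, $-\frac1n\log P(W_A\mid\mathbf Z_e)$ is at least the right side of (3) minus $O(\eta)$, with high probability.

There are finitely many pairs $(e,A)$. We can therefore fix codebooks and onto hash maps for which decoding succeeds and all these bounds hold with probability tending to one. In the Gaussian case we can also meet the power constraint, because $\|\mathbf X\|^2/n$ converges in $L^1$ to a value below $P$.

The variable $-\log P(W_A\mid\mathbf Z_e)$ is nonnegative, so its mean obeys the same asymptotic lower bound. Letting $\eta\to0$ completes the proof. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 2

### Proof of Lemma 1

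Couple the receivers as a Markov chain. Then $V_{k-1,l}$ is obtained from $V_{kl}$ by discarding part of $U_k$ and degrading the outputs with independent noise. So (4) is a layering. Let $U_0$ and $\mathbf Y_0$ be constant.

**Step 1: two comparisons.** If $D'\to D\to X\to B\to C$ is a Markov chain, then

$$
I(X;B\mid C,D')=I(D;B\mid C,D')+I(X;B\mid C,D)\ge I(X;B\mid C,D). \tag{13}
$$

Let $\mathbf B,\mathbf C$ be memoryless outputs with $X_l\to B_l\to C_l$ in every subchannel. We claim that

$$
I(\mathbf X;\mathbf B\mid\mathbf C,U_k)\le n\sum_lI(X_l;B_l\mid C_l,V_{kl})\quad\text{if }Y_{kl}\preceq C_l\text{ for all }l, \tag{14}
$$

$$
I(\mathbf X;\mathbf B\mid\mathbf C,U_k)\ge n\sum_lI(X_l;B_l\mid C_l,V_{kl})\quad\text{if }B_l\preceq Y_{kl}\text{ for all }l. \tag{15}
$$

Order the $nL$ coordinates $\nu=(l,i)$, and put $D_\nu=(U_k,\mathbf B_{<\nu},\mathbf C^{\setminus\nu})$. The chain rule and memorylessness give

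$$
I(\mathbf X;\mathbf B\mid\mathbf C,U_k)=\sum_\nu I(X_\nu;B_\nu\mid C_\nu,D_\nu),
$$

and $D_\nu\to X_\nu\to B_\nu\to C_\nu$ is a Markov chain.

Under the condition of (14), the pair $(U_k,\mathbf Y_k^{\setminus\nu})$ can be simulated from $D_\nu$ with independent noise. Under the condition of (15), $D_\nu$ can be simulated from that pair. Both claims now follow from (13). For $k=0$ in (14), one more use of (13) removes the conditioning on $Q$.

The right sides of (14) and (15) depend only on the laws of $(V_{kl},X_l)$ and on the marginal channels. They are unaffected by how the outputs are coupled below.

**Step 2: telescoping.** Fix $k\ge1$ and $e$. In each subchannel, let $C_l$ be the weaker of $Z_{el}$ and $Y_{kl}$. For $0\le j\le k$, let $B_{jl}$ be the stronger of $Y_{jl}$ and $C_l$. Then

$$
\mathbf C=\mathbf B_0\preceq\mathbf B_1\preceq\dots\preceq\mathbf B_k=\mathbf Y_k,
$$

and we couple these outputs as a Markov chain. Since $\mathbf C\preceq\mathbf Z_e$ and $H(U_j\mid\mathbf B_j)\le n\epsilon$,

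$$
\begin{aligned}
H(U_k\mid\mathbf Z_e)-nK\epsilon
&\le\sum_{j=1}^kI(U_j;\mathbf B_j\mid\mathbf C,U_{j-1})\\
&=\sum_{j=1}^k\big[I(\mathbf X;\mathbf B_j\mid\mathbf C,U_{j-1})-I(\mathbf X;\mathbf B_j\mid\mathbf C,U_j)\big]\\
&=\sum_{j=1}^kI(\mathbf X;\mathbf B_j\mid\mathbf B_{j-1},U_{j-1})-I(\mathbf X;\mathbf Y_k\mid\mathbf C,U_k).
\end{aligned}
$$

The last step uses

$$
I(\mathbf X;\mathbf B_j\mid\mathbf C,U_{j-1})=I(\mathbf X;\mathbf B_{j-1}\mid\mathbf C,U_{j-1})+I(\mathbf X;\mathbf B_j\mid\mathbf B_{j-1},U_{j-1}).
$$

Because $\mathbf Y_{j-1}\preceq\mathbf B_{j-1}$, inequality (14) applies to each term of the final sum. Inequality (15) applies to the subtracted term. Reversing the same algebra in each subchannel gives

$$
H(U_k\mid\mathbf Z_e)-nK\epsilon\le n\sum_l\sum_{j=1}^kI(V_{jl};B_{jl}\mid C_l,V_{j-1,l}).
$$

If $Z_{el}\preceq Y_{jl}$, then $C_l=Z_{el}$ and $B_{jl}=Y_{jl}$, so the summand is the difference in (1). Otherwise $B_{jl}=C_l$, and both the summand and the positive part in (1) vanish. The right side is therefore $n\Delta_k(e)$. ∎

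### Proof of Theorem 2

*Achievability.* This is Theorem 1.

*Converse.* Apply Lemma 1 to $U_k=(W_1,\dots,W_k)$. Degradedness and Fano's inequality allow $\epsilon\to0$. The case $e=0$ gives (2) up to $o(1)$. The bound

$$
H(W_A\mid\mathbf Z_e)\le H(U_k\mid\mathbf Z_e)+\sum_{j\in A,\ j>k}H(W_j)
$$

gives (3) up to $o(1)$, with the same layering.

It remains to bound the alphabets. We may let $V_{kl}$ include $V_{k-1,l}$, so that each chain is a tree of conditional input laws. The numbers $\Delta_k(e)$ depend only on the average entropy of each output at each depth.

Prune each tree from the root by Carathéodory's theorem. At a node, preserve its input law and the at most $K(K+|\mathcal E|)$ entropy averages below it. This leaves at most $|\mathcal X_l|+K(K+|\mathcal E|)$ children. The layerings now lie in a compact set, and a convergent subsequence removes the $o(1)$ terms. ∎

## Appendix C: Proof of Theorem 3

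*Achievability.* Let $V_{kl}$ be the sum of the first $k$ independent Gaussian layers. An output at gain $s$ has conditional information

$$
\frac12\log\frac{1+sp_{j-1,l}}{1+sp_{jl}}=\frac12\int_{p_{jl}}^{p_{j-1,l}}u_x(s)\,dx
$$

about layer $j$, which gives (7). Theorem 1, with a vanishing reduction of power, handles any finite set of eavesdroppers. A diagonal argument gives one sequence of codes for all rational $t$. Equivocation is nonincreasing in each $t_l$, and (7) is continuous in $t$. So the same sequence works for every $t$.

*Converse.* We show that for every layering with $\sum_l\mathbb EX_l^2\le P$, there is a power split for which (7) is at least (1), for all $k$ and $t$.

Fix a subchannel and drop $l$. Put $s_0=0$ and

$$
m_j(r)=\mathbb E\operatorname{Var}(X\mid\sqrt r\,X+N,\ V_j).
$$

The Markov chain gives $m_j\le m_{j-1}$. The I-MMSE identity [23] states that

$$
I(X;\sqrt s\,X+N\mid V_j)=\frac12\int_0^sm_j(r)\,dr.
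$$

So the contribution of this subchannel to $\Delta_k(t)$ is

$$
\frac12\sum_{j=1}^k\int_0^{s_j}\mathbf 1\{r>t\}\,(m_{j-1}-m_j)\,dr
=\frac12\sum_{j=1}^k\int_{s_{j-1}}^{s_j}\mathbf 1\{r>t\}\,(m_{j-1}-m_k)\,dr. \tag{16}
$$

An observation at gain $r'>r$ is equivalent to one at gain $r$ together with an independent one at gain $r'-r$. Using the second observation linearly, and then applying Jensen's inequality, gives

$$
m_j(r')\le\frac{m_j(r)}{1+(r'-r)\,m_j(r)}. \tag{17}
$$

This is the single-crossing property of [20]. In differential form it is the inequality behind Costa's concavity of entropy power [24], which is the tool used in [1].

Put $p_0=\mathbb EX^2$, so that $m_0(r)\le p_0/(1+rp_0)$. For $j\ge1$, define $p_j$ by $m_j(s_j)=p_j/(1+s_jp_j)$. The right side of (17) is strictly increasing in $m_j(r)$, and it maps $p/(1+rp)$ to $p/(1+r'p)$. Hence

$$
m_j(r)\le\frac{p_j}{1+rp_j}\quad(r\ge s_j),\qquad m_j(r)\ge\frac{p_j}{1+rp_j}\quad(r\le s_j). \tag{18}
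$$

By induction, $m_j(s_j)\le m_{j-1}(s_j)\le p_{j-1}/(1+s_jp_{j-1})$. So $p_j$ is well defined and $0\le p_j\le p_{j-1}$.

On the right of (16), $m_{j-1}$ is evaluated only at $r\ge s_{j-1}$, and $m_k$ only at $r\le s_k$. By (18), replacing every $m_j(r)$ by $p_j/(1+rp_j)$ can only increase (16). The result is the contribution of Gaussian layers with residual powers $p_j$. Lowering $p_K$ to zero cannot decrease it. This proves the claim.

Combining the claim with Lemma 1, we obtain a power split such that

$$
H(U_k\mid\mathbf Z_t)\le n\Delta_k(t)+nK\epsilon\qquad\text{for all }k\text{ and }t, \tag{19}
$$

with $\Delta_k$ given by (7). Conditions (2) and (3) follow as in Appendix B, using the compactness of the set of power splits. ∎

## Appendix D: Proof of Theorem 4

Let $C^*$ be the right side of (11). We use the identity

$$
u_x(s)-u_x(t)=\int_t^s\frac{dr}{(1+rx)^2}. \tag{20}
$$

In particular, $u_x$ is increasing and 1-Lipschitz.

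### Achievability

Fix thresholds $\sigma_1<\dots<\sigma_K$, a power split and $\tau>0$. Put $s_{kl}=a_l\sigma_k$ and $d_k(t)=\Delta_k(t)-\Delta_{k-1}(t)$.

List receiver $k$ several times, and give all the power of layer $k$ to its first copy. Give $\lfloor d_k(0)/\tau\rfloor$ of the copies a message of rate $\tau$ each. Let $\mathcal S(t)$ consist of the first $\lfloor d_k(t)/\tau\rfloor$ of these messages, for every $k$.

Conditions (2) and (5) hold. By Theorem 3, one sequence of codes has $I(W_{\mathcal S(t)};\mathbf Z_t)/n\to0$ for every $t$. Bounded convergence gives the secrecy condition in (9). The receiver outputs the messages with $\sigma_k\le S$ and erases the rest. As $\tau\to0$, the rate tends to

$$
\sum_k\mathbb E\big[\mathbf 1\{S\ge\sigma_k\}\,d_k(T)\big]=\frac12\sum_l\sum_k\int_{p_{kl}}^{p_{k-1,l}}\Psi_l(\sigma_k,x)\,dx. \tag{21}
$$

We next show that the best threshold can be used at every level $x$. Drop $l$, take $\sigma<\sigma'$, and put $s=a\sigma$ and $s'=a\sigma'$. By (20),

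$$
\Psi(\sigma',x)-\Psi(\sigma,x)=\int_s^{s'}\frac{\Pr(S\ge\sigma',\,T\le r)}{(1+rx)^2}\,dr-\int_0^s\frac{\Pr(\sigma\le S<\sigma',\,T\le r)}{(1+rx)^2}\,dr.
$$

The ratio $(1+sx)/(1+rx)$ is nonincreasing in $x$ for $r\ge s$ and nondecreasing for $r\le s$. So this difference, multiplied by $(1+sx)^2$, is nonincreasing in $x$. Once the difference is nonpositive, it stays so for all larger $x$.

It follows that the smallest index maximizing $\Psi_l(\sigma_k,x)$ is nonincreasing in $x$. Its level sets in $[0,P_l]$ are intervals in the order required by (6). With this split, (21) equals

$$
\frac12\sum_l\int_0^{P_l}\max_k\Psi_l(\sigma_k,x)\,dx.
$$

Finally, $\Psi_l(\sigma,x)\ge\Psi_l(\sigma',x)-a_l(\sigma'-\sigma)$ for $\sigma\le\sigma'$. Let the threshold sets increase to a dense subset of $[0,\infty)$. Monotone convergence gives $C_{\rm exp}\ge C^*$.

### Converse

Take codes satisfying (9). By adding bits that are always erased, assume $m=\lfloor Bn\rfloor$. Fix $\delta>0$ and $K$. For $k\in[K]$, let $\mathcal A_k$ be the event $(k-1)\delta\le S<k\delta$.

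Suppose $\Pr(\mathcal A_k)>0$. From the output at $S=k\delta$, build a randomized decoder as follows. Draw $(S,T)$ from its law given $\mathcal A_k$, degrade the output to that value of $S$, and run the given decoder. This produces $o(n)$ wrong bits on average.

Apply Lemma 2 of Appendix E, with $\mathbf Y'$ the output at $S=(k+1)\delta$ and $\rho^2=k/(k+1)$. We obtain a function $U^{(k)}$ of $(W,\mathbf X)$, with $U^{(k)}_i\in\{W_i,?\}$, that has two properties.

- Given $\mathcal A_k$, the expected number of positions with $\hat W_i=W_i$ and $U_i^{(k)}=\,?$ is $o(n)$.
- $H(U^{(k)}\mid\mathbf Y')=o(n)$, by Fano's inequality applied to each position and concavity of the binary entropy.

If $\Pr(\mathcal A_k)=0$, let $U^{(k)}$ consist of erasures.

The variables $U_k=(U^{(1)},\dots,U^{(k)})$ satisfy the hypotheses of Lemma 1, with $s_{kl}=a_l(k+1)\delta$ and $\epsilon=o(1)$. So (19) holds, with one power split for all $t$.

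The bits of $W$ are independent and uniform, and $U^{(k)}$ reveals $W_i$ whenever $U^{(k)}_i\ne\,?$. Therefore

$$
\log2\sum_{i\in\mathcal S(t)}\Pr(U_i^{(k)}\ne\,?)\le I(W_{\mathcal S(t)};U_k)\le I(W_{\mathcal S(t)};\mathbf Z_t)+H(U_k\mid\mathbf Z_t).
$$

Now $(W,\mathbf X)$ is independent of $(S,T)$. Averaging and using (9) and (19), the quantity in Definition 4 at blocklength $n$ is at most

$$
\sum_k\mathbb E[\mathbf 1_{\mathcal A_k}\Delta_k(T)]+B\log2\,\Pr(S\ge K\delta)+o(1).
$$

By (7) and the Lipschitz property of $u_x$, the first term is at most

$$
\frac12\sum_l\sum_j\int_{p_{jl}}^{p_{j-1,l}}\big(\Psi_l((j-1)\delta,x)+2a_l\delta\big)\,dx\le C^*+\delta P\max_la_l.
$$

Let $n\to\infty$, then $K\to\infty$, and then $\delta\to0$. ∎

## Appendix E: A Complementary Lemma for Decoders with Erasures

The next lemma says that, for a slightly stronger receiver, the delivered positions can be made almost independent of the noise. It is in the spirit of the blowing-up lemma [25], and it uses the smoothing estimate of Bakry and Ledoux [26]. Let $\Phi$ be the standard Gaussian distribution function.

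**Lemma 2.** *Let $W\in\{0,1\}^m$ and a random vector $\mathbf A$ be jointly distributed. For $0<\rho<1$, let*

$$
\mathbf Y'=\mathbf A+\mathbf N,\qquad\mathbf Y=\rho\mathbf Y'+\sqrt{1-\rho^2}\,\mathbf N',
$$

*with independent standard Gaussian noises. Suppose a randomized decoder maps $\mathbf Y$ to $\hat W\in\{0,1,?\}^m$ with $\sum_i\Pr(\hat W_i=1-W_i)\le m\epsilon$, where $0<\epsilon<1/4$. Put $\kappa=\rho/\sqrt{1-\rho^2}$, and define $\lambda>0$ by $\Phi(-2\lambda)=\sqrt\epsilon$.*

*Then there are a function $U$ of $(W,\mathbf A)$, with $U_i\in\{W_i,?\}$, and a function $\hat U$ of $\mathbf Y'$ such that*

$$
\frac1m\sum_i\Big[\Pr(\hat U_i\ne U_i)+\Pr(\hat W_i=W_i,\ U_i=\,?)\Big]\le\sqrt\epsilon+\frac{2\kappa}\lambda+\Phi(-\lambda).
$$

*For fixed $\rho$, the right side tends to zero with $\epsilon$, whatever the dimensions.*

*Proof.* For $b\in\{0,1\}$, let $F_i^b(y)=\Pr(\hat W_i=b\mid\mathbf Y'=y)$.

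The laws of $\mathbf Y$ given $\mathbf Y'=y_1$ and given $\mathbf Y'=y_2$ are Gaussian, with means $\kappa\|y_1-y_2\|$ standard deviations apart. The Neyman–Pearson lemma gives

$$
\Phi^{-1}(F_i^b(y_1))\le\Phi^{-1}(F_i^b(y_2))+\kappa\|y_1-y_2\|.
$$

Let $g_i^b$ be $\Phi^{-1}(F_i^b)$ clipped to $[-2\lambda,-\lambda]$. This function is $\kappa$-Lipschitz. Put

$$
\mu_i=\mathbb E\big[g_i^{W_i}(\mathbf Y')\mid W,\mathbf A\big].
$$

By the Gaussian Poincaré inequality, a $\kappa$-Lipschitz function of a standard Gaussian vector has variance at most $\kappa^2$. Hence $\mathbb E|g_i^{W_i}(\mathbf Y')-\mu_i|\le\kappa$.

Draw $\theta$ uniformly from $(-2\lambda,-\lambda)$, independently of everything else. Set $U_i=W_i$ if $\mu_i>\theta$, and $U_i=\,?$ otherwise. Set $\hat U_i=b$ if $b$ is the only value with $g_i^b(\mathbf Y')>\theta$, and $\hat U_i=\,?$ otherwise. Consider two events.

1. The event $g_i^{1-W_i}(\mathbf Y')>\theta$. It implies $F_i^{1-W_i}(\mathbf Y')>\sqrt\epsilon$. By Markov's inequality, its probability averaged over $i$ is at most $\sqrt\epsilon$.
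2. The event that exactly one of $\mu_i$ and $g_i^{W_i}(\mathbf Y')$ exceeds $\theta$. Its probability is at most $\kappa/\lambda$.

Outside these events, $\hat U_i=U_i$.

If $U_i=\,?$ and the second event fails, then $g_i^{W_i}(\mathbf Y')\le\theta<-\lambda$. In that case the conditional probability that $\hat W_i=W_i$ is at most $\Phi(-\lambda)$.

Adding these bounds proves the inequality on average over $\theta$, and hence for some fixed $\theta$. ∎

## References

[1] G. Bagherikaram, A. S. Motahari and A. K. Khandani, "Secrecy rate region of the broadcast channel with an eavesdropper," arXiv:0910.3658.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[4] E. Ekrem and S. Ulukus, "Secrecy capacity of a class of broadcast channels with an eavesdropper," arXiv:0812.0319.

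[5] E. Ekrem and S. Ulukus, "The secrecy capacity region of the Gaussian MIMO multi-receiver wiretap channel," *IEEE Trans. Inf. Theory*, 2011.

[6] M. Benammar and P. Piantanida, "Secrecy capacity region of some classes of wiretap broadcast channels," arXiv:1407.5572.

[7] Y. Chen, O. O. Koyluoglu and A. Sezgin, "Individual secrecy for the broadcast channel," arXiv:1511.09070.

[8] A. S. Mansour, R. F. Schaefer and H. Boche, "On the individual secrecy capacity regions of the general, degraded, and Gaussian multi-receiver wiretap broadcast channel," *IEEE Trans. Inf. Forensics Security*, 2016.

[9] E. Ekrem and S. Ulukus, "Multi-receiver wiretap channel with public and confidential messages," *IEEE Trans. Inf. Theory*, 2013.

[10] S. Zou, Y. Liang, L. Lai and S. Shamai, "An information theoretic approach to secret sharing," *IEEE Trans. Inf. Theory*, 2015.

[11] S. Zou, Y. Liang, L. Lai, H. V. Poor and S. Shamai, "Degraded broadcast channel with secrecy outside a bounded range," *IEEE Trans. Inf. Theory*, 2018.

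[12] A. Khisti and T. Liu, "Private broadcasting over independent parallel channels," arXiv:1212.6930.

[13] S. Shamai and A. Steiner, "A broadcast approach for a single-user slowly fading MIMO channel," *IEEE Trans. Inf. Theory*, 2003.

[14] Y. Liang, L. Lai, H. V. Poor and S. Shamai, "A broadcast approach for fading wiretap channels," *IEEE Trans. Inf. Theory*, 2014.

[15] S. Verdú and S. Shamai, "Variable-rate channel capacity," *IEEE Trans. Inf. Theory*, 2010.

[16] M. Effros, A. Goldsmith and Y. Liang, "Generalizing capacity: New definitions and capacity theorems for composite channels," *IEEE Trans. Inf. Theory*, 2010.

[17] A. Khisti, A. Tchamkerten and G. Wornell, "Secure broadcasting," arXiv:cs/0702093.

[18] C. H. Bennett, G. Brassard, C. Crépeau and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, 1995.

[19] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

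[20] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

[21] R. Bustin, R. F. Schaefer, H. V. Poor and S. Shamai, "On MMSE properties of codes for the Gaussian broadcast and wiretap channels," arXiv:1501.05994.

[22] D. N. C. Tse, "Optimal power allocation over parallel Gaussian broadcast channels," *Proc. IEEE ISIT*, 1997.

[23] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[24] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, 1985.

[25] R. Ahlswede, P. Gács and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrsch. Verw. Gebiete*, 1976.

[26] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Invent. Math.*, 1996.
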